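# OPTIMAL RATES FOR RESAMPLING A TIME SERIES

Claude

*Autonomous unpublished manuscript*

The standard block bootstraps estimate the variance and the distribution of a time series mean with errors of order $n^{-1/3}$, whether their block lengths are fixed or random. We determine the best accuracy available to *any* rule that turns $n$ observations into a pseudo-series of length $n$ without being told the statistic. The minimax error has order $n^{-2/5}$ for the variance and $n^{-3/8}$ for the distribution. Both rates are attained by a stationary bootstrap that resamples stacks of nested, unweighted blocks. The gain is paid for in skewness, and we find the exact order of this trade-off. In particular, $n^{-1/3}$ is optimal among rules whose third moment has the correct order.

**1. Introduction.** A block bootstrap rearranges the observations into a pseudo-series on which any statistic can then be recomputed. The main examples are the moving block bootstrap (MBB) [10, 12], the nonoverlapping block bootstrap (NBB) [5], the circular block bootstrap (CBB) [16] and the stationary bootstrap (SB) [17]. Lahiri [11] compared them as estimators of the variance of a sample mean. Nordman [14] completed the comparison by showing that the random block lengths of the SB cost nothing, to first order, relative to the NBB. With blocks of (expected) length $\ell$, all four methods have

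$$\mathrm{MSE}\sim C_1\ell^{-2}+C_2\,\ell/n, \tag{1}$$

with a common $C_1$, and with $C_2$ one third smaller for the MBB and CBB. Their best root mean squared error is therefore of order $n^{-1/3}$. This error passes directly into the bootstrap distribution of the unstudentized mean.

That such different mechanisms all lead to (1) suggests a barrier. We ask whether there is one, and where it lies. The known ways around (1) give up either the pseudo-series of observed values or the generality of the model. The tapered block bootstrap (TBB) of Paparoditis and Politis [15] reaches $n^{-2/5}$ for the variance by multiplying centered observations by real weights. The methods of Shao [20, 21] also rely on real weights. The matched block bootstrap [6] and the sieve bootstrap [4] gain accuracy under Markov or linear structure.

We consider every rule for generating a pseudo-series of length $n$. A rule may depend on the data in any way and may output unobserved values. Like Efron's bootstrap, however, it must produce one pseudo-series that serves for the mean of every function $g(X_t)$. Among rules whose bootstrap root has third moment at most $\lambda/\sqrt n$, we prove that the minimax errors have exact order

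$$\{n\min(\lambda,n^{1/5})\}^{-1/3}\ \text{ (variance)},\qquad \{n\min(\lambda,n^{1/8})\}^{-1/3}\ \text{ (distribution)}. \tag{2}$$

The true third moment is $O(n^{-1/2})$, which corresponds to bounded $\lambda$. For such rules $n^{-1/3}$ is indeed a barrier. Without this restriction the barrier can be broken, and the optimal errors are $n^{-2/5}$ and $n^{-3/8}$.

The reason is that the number of times an observation is resampled is a nonnegative integer. Small bias requires these counts to vary smoothly in time, and integers can do so only by becoming large. Large nonnegative counts with mean one are skewed. Our construction piles up $h$ nested blocks over a stretch of length about $2\ell$. It has bias of order $1/(h\ell)$, standard deviation of order $(\ell/n)^{1/2}$ and skewness of order at most $h/\sqrt n$. The three balance at $n^{-3/8}$.

Section 2 states the minimax theorem and describes the construction. Section 3 gives a general lower bound for resampling counts and reduces arbitrary bootstraps to it. Sections 4 and 5 contain the remaining proofs.

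Several ingredients have antecedents. Reducing bias by a taper is due to Künsch [10] and Paparoditis and Politis [15]; our stacks realize a taper by repetition. The limit $n^{-2/5}$ is classical for nonnegative lag-window estimators (cf. [1]). Two-valued weights are known to produce a cusp in the lag window (see [13] for a recent instance), and the role of the third moment of bootstrap weights is familiar for independent data [2]. Härdle, Horowitz and Kreiss [9] survey the accuracy of particular time series bootstraps. We know of no earlier lower bound covering all of them, nor of a model-free resampling of unweighted observations that improves the order of (1).

## 2. Optimal rates and the stacked bootstrap.

2.1. *The minimax theorem.* Let $\{X_t\}$ be a real-valued strictly stationary process, $g$ a Borel function and $Y_t=g(X_t)$. Write $r(k)=\operatorname{Cov}(Y_0,Y_k)$ and $\sigma^2=\sum_{k\in\mathbb Z}r(k)$. The root $T=\sqrt n(\bar Y_n-\mathrm EY_0)$ has variance $\sigma_n^2$ and distribution function $F_n$. Fix a sufficiently large constant $K$, and let $\mathcal P$ be the class of pairs $(\{X_t\},g)$ with $\mathrm EY_0^8<\infty$ that satisfy the following assumptions, where cu denotes a cumulant.

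A.1: $\sum_{k\in\mathbb Z}k^2|r(k)|\le K$ and $\sigma^2\ge 1/K$.

A.2: $\sum_{t_2,\dots,t_j\in\mathbb Z}|\mathrm{cu}(Y_0,Y_{t_2},\dots,Y_{t_j})|\le K$ for $2\le j\le 8$.

A.3: $\sup_x|F_n(x)-\Phi(x/\sigma)|\le Kn^{-3/8}$ for all $n$.

Assumption A.3 is a weak Berry–Esseen bound and is needed only for distribution estimation. All three assumptions hold for some $K$ if $\{Y_t\}$ is geometrically strongly mixing with more than eight moments and $\sigma^2>0$; for A.3, see Tikhomirov [22]. Throughout, $c$ and $C$ denote positive constants depending only on $K$, and $\asymp$ means equality up to such constants.

A *bootstrap* $\mathcal B$ consists of a Markov kernel that generates $X_1^*,\dots,X_n^*\in\mathbb R$ from $X_1,\dots,X_n$, together with measurable centering weights $\mu_t=\mu_t(X_1,\dots,X_n)\in[0,K]$. Neither may depend on $g$. The bootstrap root is

$$T^*=n^{-1/2}\Big\{\sum_{t=1}^n g(X_t^*)-\sum_{t=1}^n\mu_t\,g(X_t)\Big\}.$$

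The choice $\mu_t=1$ centers at the sample mean. The weights also allow the usual centering of the MBB and NBB at the bootstrap expectation. Let $\hat\sigma^2=\operatorname{Var}_*T^*$, $\hat\kappa=\mathrm E_*T^{*3}$ and $F^*(x)=\mathrm P_*(T^*\le x)$, all conditional on the data. Define

$$R_V(\mathcal B)=\sup_{\mathcal P}\mathrm E(\hat\sigma^2-\sigma_n^2)^2,\qquad R_D(\mathcal B)=\sup_{\mathcal P}\mathrm E\|F^*-F_n\|_\infty^2,\qquad \Lambda(\mathcal B)=\sqrt n\,\sup_{\mathcal P}\mathrm E|\hat\kappa|.$$

A quantity is taken to be infinite if the conditional moment in it fails to exist.

THEOREM 1. *There are $\lambda_0$ and $n_0$, depending only on $K$, such that for all $n\ge n_0$ and $\lambda_0\le\lambda\le\infty$,*

$$\inf_{\Lambda(\mathcal B)\le\lambda}R_V(\mathcal B)\asymp\{n\min(\lambda,n^{1/5})\}^{-2/3},\qquad \inf_{\Lambda(\mathcal B)\le\lambda}R_D(\mathcal B)\asymp\{n\min(\lambda,n^{1/8})\}^{-2/3}.$$

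*In particular, over all bootstraps,*

$$\inf_{\mathcal B}R_V(\mathcal B)\asymp n^{-4/5},\qquad \inf_{\mathcal B}R_D(\mathcal B)\asymp n^{-3/4}.$$

2.2. *The stacked bootstrap.* Choose integers $h\ge2$ (the height) and $w\ge1$ (the step). Put

$$\ell=wh,\qquad M=wh^2,\qquad b=\lfloor n/M\rfloor,\qquad m=bM,$$

and assume $4M\le n$. Arrange $X_1,\dots,X_m$ on a circle, and let $B(i,k)$ be the block of $k$ consecutive observations on this circle starting at $X_i$. The *stack* at $i$ is the concatenation of the nested blocks

$$B\big(i+(j-1)w,\ \{2(h-j)+1\}w\big),\qquad j=1,\dots,h.$$

It has length $M$ and contains $a_s$ copies of $X_{i+s}$, where

$$a_s=\min(q,2h-q)\quad\text{for }(q-1)w\le s<qw,\quad 1\le q\le 2h-1,$$

and $a_s=0$ otherwise. Thus $\|a\|^2=\sum_s a_s^2=\gamma M$ with $\gamma=(2h^2+1)/(3h)\in[2h/3,h]$. Let $p\in(0,1)$ solve

$$p\gamma+p(1-p)=n/m. \tag{3}$$

The left side increases from $0$ to $\gamma\ge3/2$ on $[0,1]$, while $1\le n/m\le5/4$. So $p$ is unique, and $1/(2h)\le p\le2/h$. The *stacked bootstrap* uses $\mu_t=1$ and proceeds as follows.

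1. Cut $X_1,\dots,X_m$ into $b$ consecutive segments of length $M$.
2. Independently for each segment, keep it with probability $1-p$. Otherwise replace it by the stack at a uniformly chosen $i\in\{1,\dots,m\}$.
3. Append $X_{m+1},\dots,X_n$, and apply a uniformly random cyclic shift to the result.

Each observation appears once on average. By step 3, the periodic extension of the pseudo-series is strictly stationary given the data, and its marginal law is the empirical distribution. The SB has the same two properties.

THEOREM 2. *Suppose $4M\le n$ and $\ell\le\sqrt n$. The stacked bootstrap has the following properties.*

(i) $R_V\le C(M^{-2}+\ell/n)$ *and* $\Lambda\le Ch$.

(ii) *If $h\le n^{1/8}$ and $w=\lceil n^{1/3}h^{-5/3}\rceil$, then $R_D\le C(nh)^{-2/3}$.*

(iii) *If $w=1$, $\ell=h\to\infty$ and $\ell^3/n\to0$, then for each member of $\mathcal P$,*

$$\mathrm E\hat\sigma^2-\sigma_n^2=-\frac{3}{2\ell^2}\sum_{k\in\mathbb Z}k^2r(k)+o(\ell^{-2}),\qquad \operatorname{Var}(\hat\sigma^2)=\frac{151}{70}\,\sigma^4\,\frac\ell n+o(\ell/n).$$

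For $h\le n^{1/5}$ and $w=\lceil n^{1/3}h^{-5/3}\rceil$ we have $M\asymp(nh)^{1/3}$ and $\ell/n\asymp M^{-2}$, and the conditions of Theorem 2 hold for large $n$. The upper bounds in Theorem 1 follow on taking $h=\lfloor\min(\lambda/C,n^{1/5})\rfloor$ for $R_V$ and $h=\lfloor\min(\lambda/C,n^{1/8})\rfloor$ for $R_D$.

REMARK 1. The expansions in Theorem 2(iii) are those of the TBB with a triangular taper of length $2\ell$ [15], although no observation has been weighted or altered. When $\sum_k|k|r(k)\ne0$, the MBB, NBB, CBB and SB therefore all have asymptotic relative efficiency zero against the stacked bootstrap.

REMARK 2. If $h=p=1$ and $M$ divides $n$, the construction is the CBB, and the proof of Theorem 2(i) applies unchanged. So the CBB with blocks of order $n^{1/3}$ attains the optimal variance rate among bootstraps with bounded $\Lambda$. No bootstrap can improve on the order of (1) while keeping $\hat\kappa$ of the same order as $\mathrm ET^3$ in the sense of $\Lambda$.

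REMARK 3. The rate $n^{-3/8}$ extends to smooth functions of means. Let $g$ be $\mathbb R^d$-valued and let $f$ be twice continuously differentiable near $\mathrm EY_0$. Suppose that $c_1=\nabla f(\mathrm EY_0)$ extends to a basis $c_1,\dots,c_d$ for which each $c_i'Y_t$ satisfies A.1–A.3. Take $h=\lfloor n^{1/8}\rfloor$ in Theorem 2(ii). That result and A.3 give $\mathrm P(\|T\|>\log n)=O(n^{-3/8})$ and $\mathrm P_*(\|T^*\|>\log n)=O_p(n^{-3/8})$. Off these events, the roots $\sqrt n\{f(\bar Y_n)-f(\mathrm EY_0)\}$ and $\sqrt n\{f(\bar Y_n^*)-f(\bar Y_n)\}$ differ from $c_1'T$ and $c_1'T^*$ by $O(n^{-1/2}\log^2n)$. Both distribution functions are thus within $O_p(n^{-3/8})$ of the same normal one.

REMARK 4. Theorem 1 concerns the unstudentized root and rules that do not know $g$. A method given $g$ can do better, for example by combining a flat-top variance estimator [18] with a normal approximation. For data-dependent rules, the proof uses irregular functions $g$. For rules that select indices and centering weights without looking at the data, $g(x)=x$ suffices. Finally, if the bound $\mu_t\le K$ is dropped, our argument gives only $R_D\ge cn^{-4/5}$, and we do not determine the rate in that case.

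**3. A general lower bound.** Let $e_t,e_t'$ be i.i.d. standard normal and $E_t$ i.i.d. standard exponential. The lower bounds use only three processes:

$$\text{(a) } Y_t=e_t,\qquad \text{(b) } Y_t=e_t+e_t'-e_{t-1}',\qquad \text{(c) } Y_t=E_t-1.$$

Each has $\sigma^2=1$. Each satisfies A.1–A.3 for large $K$, by normality or the Berry–Esseen theorem.

A *count scheme* consists of a random vector $N\in\{0,1,\dots,n\}^n$, independent of the data, and a fixed $\mu\in[0,K]^n$. Its root is

$$T^*=n^{-1/2}\sum_{t=1}^nZ_tY_t,\qquad Z=N-\mu. \tag{4}$$

The coordinates of $N$ may be arbitrarily dependent and need not sum to $n$.

THEOREM 3. *Let $\varepsilon\ge n^{-1/2}$ and $1\le\lambda\le\infty$. Consider a count scheme with $\sqrt n\,\mathrm E|\hat\kappa|\le\lambda$ under* (c).

(i) *If $\mathrm E(\hat\sigma^2-\sigma_n^2)^2\le\varepsilon^2$ under* (a) *and* (b), *then $\varepsilon\ge c\{n\min(\lambda,n^{1/5})\}^{-1/3}$.*

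(ii) *If $\mathrm E\|F^*-F_n\|_\infty^2\le\varepsilon^2$ under* (a), (b) *and* (c), *then $\varepsilon\ge c\{n\min(\lambda,n^{1/8})\}^{-1/3}$.*

Section 4 proves Theorem 3. The next lemma shows that count schemes are the only case to consider. The idea is to hide $Y_t$ inside $X_t$ by a one-time pad [19], with an extra coordinate that makes invented observations useless.

LEMMA 1. *Let $\mathcal B$ be a bootstrap, and let $R$ be either $R_V(\mathcal B)$ or $R_D(\mathcal B)$. There is a count scheme whose corresponding risk is at most $10R$ under each of* (a)–(c), *and for which $\sqrt n\,\mathrm E|\hat\kappa|\le10\Lambda(\mathcal B)$ under* (c).

PROOF. Identify $\{1,\dots,n^2\}\times[0,1)^2$ with a Borel subset of $\mathbb R$, and write $\langle x\rangle$ for the fractional part of $x$. Let $\{Y_t\}$ be one of (a)–(c), with marginal distribution function $G$. Independently of it, let $J_t$ be i.i.d. uniform on $\{1,\dots,n^2\}$. For a key $\theta=(\theta_{j1},\theta_{j2},\theta_{j3})_{j\le n^2}$ with entries in $[0,1)$, set

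$$X_t=(J_t,U_t,U_t'),\qquad U_t=\langle G(Y_t)+\theta_{J_t1}\rangle,\qquad U_t'=\langle\theta_{J_t2}+\theta_{J_t3}U_t\rangle.$$

Call $(j,u,u')$ *valid* if $u'=\langle\theta_{j2}+\theta_{j3}u\rangle$ and $u\ne\theta_{j1}$. Put $g_\theta(j,u,u')=G^{-1}(\langle u-\theta_{j1}\rangle)$ at valid points and $g_\theta=0$ elsewhere. For each key, $\{X_t\}$ is stationary and $g_\theta(X_t)=Y_t$ a.s. Hence $(\{X_t\},g_\theta)\in\mathcal P$.

Now draw the entries of $\theta$ independently and uniformly, and condition on the event that $J_1,\dots,J_n$ are distinct. This event has probability at least $1/2$. Given the $J_t$, the $Y_t$, all $\theta_{j3}$ and the keys of the unused labels, the pairs $(U_t,U_t')$, $t\le n$, are i.i.d. uniform. So $\mathbf X=(X_1,\dots,X_n)$ has the same law under (a), (b) and (c). Moreover, given $\mathbf X$, the process $\{Y_t\}$, the $\theta_{j3}$ and the unused keys retain their original independent laws.

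Consider a point $(j,u,u')$ that is not among the data. If $j$ is unused, validity is an event of probability zero for $\theta_{j2}$. If $j=J_t$, validity requires $u\ne U_t$ and $u'-U_t'\equiv\theta_{j3}(u-U_t)\pmod 1$, which also has probability zero. The pseudo-series depends on $(\theta,Y)$ only through $\mathbf X$. By Fubini's theorem, $g_\theta$ therefore vanishes a.s. at every output that is not a data point.

Consequently, given $\mathbf X=\mathbf x$, the root has the form (4) with $N_t=\#\{s:X_s^*=x_t\}$ and $\mu=\mu(\mathbf x)$. This count scheme depends only on $\mathbf x$. Averaged over $\mathbf x$, each of its three risks is at most $2R$, and $\sqrt n\,\mathrm E|\hat\kappa|$ under (c) is at most $2\Lambda(\mathcal B)$. By Markov's inequality, there is an $\mathbf x$ at which none of these four quantities exceeds five times its bound. □

Apply Theorem 3 to this scheme, with $\varepsilon=\max\{n^{-1/2},(10R)^{1/2}\}$ and with $10\lambda$ in place of $\lambda$. The resulting bounds on $\varepsilon$ exceed $n^{-1/2}$ for large $n$, so they give the lower bounds in Theorem 1.

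**4. Proof of Theorem 3.** For $z\in\mathbb R^n$, put $z_0=z_{n+1}=0$ and

$$V(z)=\frac1n\sum_{t=1}^nz_t^2,\qquad D(z)=\frac1n\sum_{t=0}^n(z_{t+1}-z_t)^2,\qquad H(z)=\frac1n\sum_{t=1}^n|z_t|^3.$$

The sum $n^{-1/2}\sum z_tY_t$ is centered normal, with variance $V(z)$ under (a) and $V(z)+D(z)$ under (b). In particular, $\sigma_n^2$ equals $1$ under (a) and $1+2/n$ under (b). The following lemma is the only place where integrality is used. It says that smooth integer vectors of moderate size lie near a subspace of small dimension.

LEMMA 2. *For $0<\lambda\le\infty$ and $\delta>0$, there is an orthogonal projection $\Pi$ of rank at most $1+Cn\min(\lambda\delta,\sqrt\delta)$ such that*

$$V(d-\Pi d)\le\frac1{16}\Big\{\frac{H(d)}\lambda+\frac{D(d)}\delta\Big\}\qquad\text{for all }d\in\mathbb Z^n.$$

PROOF. Let $\Pi_L$ average over consecutive intervals of length $L$, the last possibly shorter. Its rank is $\lceil n/L\rceil$. Interpret $\Pi_0$ as the identity. The contribution of an interval to $\|d-\Pi_Ld\|^2$ is at most $L$ times the squared oscillation of $d$ there. The Cauchy–Schwarz inequality thus gives $V(d-\Pi_Ld)\le L^2D(d)$, and $L=\lfloor(4\sqrt\delta)^{-1}\rfloor$ gives the rank bound with $\sqrt\delta$.

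For the other bound, let $\lambda<\infty$ and truncate the coordinates of $d$ to $[-\tau,\tau]$, obtaining $\tilde d$. Then $V(d-\tilde d)\le H(d)/\tau$. On any interval, the squared oscillation of $\tilde d$ is at most

$$2\tau\sum|d_{t+1}-d_t|\le2\tau\sum(d_{t+1}-d_t)^2,$$

because the increments are integers. Hence $V(d-\Pi_Ld)\le2H(d)/\tau+4\tau LD(d)$. Take $\tau=32\lambda$ and $L=\lfloor(2048\lambda\delta)^{-1}\rfloor$. □

We may assume that $\varepsilon$ is smaller than a constant of our choice, since otherwise the conclusions are trivial. Under (c) we have $\mathrm E\hat\kappa=2n^{-3/2}\sum_t\mathrm EZ_t^3$. Since $Z_t\ge-K$, we have $|Z_t|^3\le Z_t^3+2K^3$, and so

$$\mathrm EH(Z)\le C\lambda. \tag{5}$$

4.1. *Variance estimation.* Let $N'$ be an independent copy of $N$, and put $d=N-N'$ and $\Gamma=\operatorname{Cov}(N)=\mathrm E(dd')/2$, with $d'$ the transpose of $d$. Then $\hat\sigma^2=n^{-1}\sum_{s,t}\Gamma_{st}Y_sY_t$. Its expectation is $\mathrm EV(d)/2$ under (a) and $\mathrm E\{V(d)+D(d)\}/2$ under (b). Both biases are at most $\varepsilon$, so with (5),

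$$\mathrm EV(d)\ge2(1-\varepsilon),\qquad \mathrm ED(d)\le8\varepsilon,\qquad \mathrm EH(d)\le C\lambda.$$

Lemma 2 provides a projection $\Pi$ of rank $k\le1+Cn\min(\lambda\varepsilon,\sqrt\varepsilon)$ with $\mathrm EV(d-\Pi d)\le1/8$. Therefore $n^{-1}\operatorname{tr}(\Pi\Gamma)=\mathrm EV(\Pi d)/2\ge1/2$. Under (a),

$$\varepsilon^2\ge\operatorname{Var}(\hat\sigma^2)=\frac{2\operatorname{tr}(\Gamma^2)}{n^2}\ge\frac{2\{\operatorname{tr}(\Pi\Gamma)\}^2}{kn^2}\ge\frac1{2k}.$$

For small $\varepsilon$ this gives $n\varepsilon^2\min(\lambda\varepsilon,\sqrt\varepsilon)\ge c$, which is part (i).

4.2. *Distribution estimation.* Closeness in Kolmogorov distance does not control moments, so we use bounded test functions. For a smooth $\psi$ with integrable derivative,

$$|\mathrm E_*\psi(T^*)-\mathrm E\psi(T)|\le\|F^*-F_n\|_\infty\int|\psi'|. \tag{6}$$

Under each of (a)–(c), the unconditional means $\mathrm E\psi(T^*)$ and $\mathrm E\psi(T)$ thus differ by at most $\varepsilon\int|\psi'|$. Write $V,D,H$ for the values at $Z$.

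*Step 1: size of the counts.* Put $\rho=(1+V)^{-1/2}$ and $\rho_0=2^{-1/2}$. Under (a), given $Z$, the functions $e^{-x^2/2}$ and $x^2e^{-x^2/2}$ of $T^*$ have means $\rho$ and $\rho-\rho^3$. Hence $\mathrm E\rho=\rho_0+O(\varepsilon)$ and $\mathrm E\rho^3=\rho_0^3+O(\varepsilon)$. The identity

$$(\rho-\rho_0)^2(\rho+2\rho_0)=\rho^3-\rho_0^3-3\rho_0^2(\rho-\rho_0)$$

gives $\mathrm E(\rho-\rho_0)^2\le C\varepsilon$, and so

$$\mathrm P(V\notin[1/2,2])\le C\varepsilon. \tag{7}$$

*Step 2: smoothness.* Using $e^{-x^2/2}$ under (b) gives $\mathrm E(1+V+D)^{-1/2}=\rho_0+O(\varepsilon)$. Thus the nonnegative variable $(1+V)^{-1/2}-(1+V+D)^{-1/2}$ has mean $O(\varepsilon)$. Since $D\le4V$, this variable is at least $cD$ when $V\le2$. Therefore

$$\mathrm E(D\,\mathbf 1\{V\le2\})\le C\varepsilon. \tag{8}$$

*Step 3: skewness.* Let $\chi$ be a smooth probability density supported in $[1/4,1/2]$, and set $\psi(x)=-\int\sin(ux)\chi(u)\,du$. This is a Schwartz function with $|\psi|\le1$. Put $z=Z/\sqrt n$. Under (c), the characteristic function $e^{-iu}/(1-iu)$ of $Y_t$ gives

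$$-\mathrm E(\sin uT^*\mid Z)=\prod_t(1+u^2z_t^2)^{-1/2}\,\sin\Theta,\qquad \Theta=\sum_t\{uz_t-\arctan(uz_t)\}.$$

Suppose $V\le2$ and $1/4\le u\le1/2$. Then $\sum u^2z_t^2\le1/2$, so the product lies in $[e^{-1/4},1]$. Write $\Theta=\Theta^+-\Theta^-$, separating the positive and negative $z_t$. We have $x^3/6\le x-\arctan x\le x^3/3$ on $[0,1]$, and $Z_t\ge-K$. It follows that

$$c(H-K^3)n^{-1/2}\le\Theta^+\le1,\qquad 0\le\Theta^-\le K^3n^{-1/2}.$$

Since $\sin\Theta\ge\Theta^+/2-\Theta^-$, we obtain $\mathrm E\{\psi(T^*)\mid Z\}\ge(cH-C)n^{-1/2}$ on $\{V\le2\}$. The same formula with $Z_t\equiv1$ shows that $|\mathrm E\psi(T)|\le Cn^{-1/2}$. By (7), the event $\{V>2\}$ contributes at most $C\varepsilon$ in absolute value to $\mathrm E\psi(T^*)$. Hence (6) gives $\mathrm E(H\mathbf 1\{V\le2\})\le C\varepsilon\sqrt n$. Together with (5),

$$\mathrm E(H\,\mathbf 1\{V\le2\})\le C\lambda',\qquad \lambda'=\min(\lambda,\varepsilon\sqrt n). \tag{9}$$

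*Step 4: sampling variability.* By (7)–(9) and Markov's inequality, the event

$$\mathcal A=\{1/2\le V\le2,\ D\le C\varepsilon,\ H\le C\lambda'\}$$

has probability at least $1/2$, for suitable $C$ and small $\varepsilon$. Fix a value $z^0$ that $Z$ takes on $\mathcal A$. On $\mathcal A$, the vector $Z-z^0$ has integer coordinates, $D(Z-z^0)\le C\varepsilon$ and $H(Z-z^0)\le C\lambda'$. Apply Lemma 2, and enlarge the range of the projection to contain $z^0$. This gives a nonrandom projection $\Pi$ of rank $k\le2+Cn\lambda'\varepsilon$ such that $V(Z-\Pi Z)\le1/8$ on $\mathcal A$. Hence $V(\Pi Z)\ge3/8$ on $\mathcal A$.

Return to (a), and let $\mathbf Y=(Y_1,\dots,Y_n)$ and $\psi(x)=e^{-x^2/2}$. By (6), $\operatorname{Var}\{\mathrm E_*\psi(T^*)\}\le4\varepsilon^2$. Given $Z$, two Gaussian integrations by parts yield

$$\mathrm E\{\psi(T^*)(\|\Pi\mathbf Y\|^2-k)\mid Z\}=V(\Pi Z)\,\mathrm E\{\psi''(T^*)\mid Z\}=-V(\Pi Z)\rho^3.$$

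The right side is never positive, and it is at most $-c$ on $\mathcal A$. Since $\|\Pi\mathbf Y\|^2$ has mean $k$ and variance $2k$,

$$c\le\big|\operatorname{Cov}\{\mathrm E_*\psi(T^*),\|\Pi\mathbf Y\|^2\}\big|\le2\varepsilon\sqrt{2k}.$$

For small $\varepsilon$ we conclude that $n\varepsilon^3\min(\lambda,\varepsilon\sqrt n)\ge c$. Thus $\varepsilon\ge c(n\lambda)^{-1/3}$ and $\varepsilon\ge cn^{-3/8}$, which proves part (ii). □

The bound $\mu_t\le K$ entered only in (5) and Step 3. Without it, Lemma 2 with $\lambda=\infty$ gives $k\le2+Cn\sqrt\varepsilon$ in Step 4, and hence the weaker bound in Remark 4.

**5. Proof of Theorem 2.** Adding a constant to $g$ does not change $T^*$, so assume $\mathrm EY_0=0$. Let $W_i=\sum_sa_sY_{i+s}$, with indices modulo $m$, be the sum over the stack at $i$. Let $S_j$ be the sum over the $j$th segment, and put $\Delta_i=W_{i+1}-W_i$. Then

$$T^*=n^{-1/2}\sum_{j=1}^b\xi_j(W_{I_j}-S_j), \tag{10}$$

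where the $\xi_j$ are Bernoulli$(p)$, the $I_j$ are uniform on $\{1,\dots,m\}$, and all are independent. We write avg for the average of a family over its index. Both $W_i$ and $S_j$ have average $M\bar Y_m$. Set $\hat W_i=W_i-M\bar Y_m$ and $\hat S_j=S_j-M\bar Y_m$.

LEMMA 3. *Let $U_i=\sum_{t=1}^mc_{it}Y_t$ for $1\le i\le\nu$. Suppose that $\sum_tc_{it}^2\le A^2$, $|c_{it}|\le A_\infty\le A$, and*

$$\Big(\max_i\sum_t|c_{it}|\Big)\Big(\max_t\sum_i|c_{it}|\Big)\le A^2\Omega.$$

*Then $\mathrm EU_i^8\le CA^8$, $|\mathrm EU_i^3|\le KA^2A_\infty$, and $\operatorname{Var}(\operatorname{avg}U^q)\le CA^{2q}\Omega/\nu$ for $1\le q\le4$.*

PROOF. For $2\le j\le8$, let $Q_j(s,t)=\sum_{t_3,\dots,t_j}|\mathrm{cu}(Y_s,Y_t,Y_{t_3},\dots,Y_{t_j})|$. This array is symmetric, with row sums at most $K$ by A.2. Multilinearity gives

$$|\mathrm{cu}(U_{i_1},\dots,U_{i_j})|\le A_\infty^{j-2}\sum_{s,t}|c_{i_1s}|\,Q_j(s,t)\,|c_{i_2t}|.$$

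The right side is at most $KA^2A_\infty^{j-2}$, which proves the two moment bounds. Its sum over $i_2$ is at most $KA^j\Omega$. By the product theorem for cumulants ([3], Theorem 2.3.2), $\operatorname{Cov}(U_i^q,U_{i'}^q)$ is a sum of boundedly many products of cumulants of total order $2q$. Each product contains a cumulant involving both $U_i$ and $U_{i'}$, and first-order cumulants vanish. Use the summed bound for that factor and the first bound for the others. This gives $\sum_{i'}|\operatorname{Cov}(U_i^q,U_{i'}^q)|\le CA^{2q}\Omega$. □

Each $\Delta_i$ has $2h$ nonzero coefficients, equal to $\pm1$ and spaced $w$ apart. Lemma 3 therefore applies with the following parameters.

| $U$ | $\nu$ | $A^2$ | $A_\infty$ | $\Omega$ |
|---|---|---|---|---|
| $W$ | $m$ | $\gamma M$ | $h$ | $2\ell$ |
| $S$ | $b$ | $M$ | $1$ | $1$ |
| $\Delta$ | $m$ | $2h$ | $1$ | $2h$ |

Applied to a single linear form, the lemma also gives $\mathrm E(M\bar Y_m)^8\le C(M/\sqrt n)^8$.

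5.1. *Moments.* From (10) and $\sum_j\hat S_j=0$, we get $\mathrm E_*T^*=0$ and

$$\hat\sigma^2=\frac bn\{p\operatorname{avg}\hat W^2+p(1-p)\operatorname{avg}\hat S^2\},\qquad \hat\kappa=\frac b{n^{3/2}}\{p\operatorname{avg}\hat W^3-p(1-p)(1-2p)\operatorname{avg}\hat S^3\}.$$

By (3), $\hat\sigma^2=(1-\beta)\hat\sigma_1^2+\beta\hat\sigma_2^2$, where

$$\hat\sigma_1^2=\frac{\operatorname{avg}\hat W^2}{\|a\|^2},\qquad \hat\sigma_2^2=\frac{\operatorname{avg}\hat S^2}{M},\qquad \beta=p(1-p)\frac mn\le\frac2h.$$

So $\hat\sigma^2$ is a convex combination of a tapered estimator and the NBB estimator.

If the stack at $i$ does not wrap around the circle, then $\mathrm EW_i^2=\sum_kr(k)\sum_sa_sa_{s+k}$. At most $2\ell$ stacks wrap, and $\mathrm E(M\bar Y_m)^2/\|a\|^2=O(\ell/n)$. Hence

$$\mathrm E\hat\sigma_1^2=\sigma^2-\frac1{2\|a\|^2}\sum_kr(k)\sum_s(a_{s+k}-a_s)^2+O(\ell/n). \tag{11}$$

The inner sum is at most $k^2\sum_s(a_{s+1}-a_s)^2=2hk^2$. By A.1, the middle term of (11) is thus $O(1/M)$. Also $\sigma_n^2=\sigma^2+O(1/n)$ and $\mathrm E\hat\sigma_2^2=\sigma^2+O(1/M+M/n)$. Lemma 3 gives $\operatorname{Var}(\hat\sigma_1^2)=O(\ell/n)$ and $\operatorname{Var}(\hat\sigma_2^2)=O(M/n)$. Since $\beta M\le2\ell$, the bound on $R_V$ in part (i) follows.

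For $U=W$ or $U=S$, we have $A(\Omega/\nu)^{1/2}\le CM/\sqrt n\le CA$. Moreover $M/\sqrt n\le h$, because $\ell\le\sqrt n$. Expand

$$\operatorname{avg}\hat U^3=\operatorname{avg}U^3-3M\bar Y_m\operatorname{avg}U^2+2(M\bar Y_m)^3.$$

By Lemma 3 and Hölder's inequality, its root mean square is at most $CA^2(A_\infty+M/\sqrt n)\le CA^2h$. Since $bp\|a\|^2\le n$ and $bM\le n$,

$$(\mathrm E\hat\kappa^2)^{1/2}\le Ch/\sqrt n. \tag{12}$$

This completes part (i).

For part (iii), $w=1$ and $\|a\|^2\sim2\ell^3/3$. For each fixed $k$, $(2h)^{-1}\sum_s(a_{s+k}-a_s)^2\to k^2$. Dominated convergence in (11) gives the bias, as the remaining terms are $O(\ell^{-3}+\ell/n)=o(\ell^{-2})$.

For the variance, put $\varrho(k)=\sum_sa_sa_{s+k}/\|a\|^2$, and let $\hat r(k)$ be the sample covariances of $Y_1,\dots,Y_m$ with divisor $m$. Then

$$\hat\sigma_1^2=\hat r(0)+\sum_{k=1}^{m-1}c_k\hat r(k),\qquad c_k=2\varrho(k)+2\varrho(m-k).$$

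These weights are uniformly bounded and of uniformly bounded variation. For such weights, Theorem 2 of Nordman [14] gives $\operatorname{Var}(\hat\sigma_1^2)\sim\sigma^4A_m/m$ with $A_m=\sum_kc_k^2(1-k/m)^2$, provided that $A_m\to\infty$ and

$$m^{-1}+m^{-2}\Big(\sum_k|c_k|\Big)^2\log m+m^{-2}\sum_k|c_k|\,k(1-k/m)=o(A_m/m).$$

The left side is $O(m^{-1}+\ell^2m^{-2}\log m)=o(\ell/m)$. The function $\varrho(\lfloor2\ell x\rfloor)$ converges boundedly to the Parzen window, whose square has integral $151/560$ over $[0,1]$. Hence $A_m\sim151\ell/70$. Finally, $\beta\to0$ and $\operatorname{Var}(\beta\hat\sigma_2^2)=o(\ell/n)$, which proves part (iii).

5.2. *Distribution.* Under the conditions of part (ii),

$$M\asymp(nh)^{1/3},\qquad \ell/n\asymp M^{-2},\qquad M^2h/n\asymp w^{-1}\le n^{-1/8},\qquad h/\sqrt n\le C/M. \tag{13}$$

We may assume that $n$ is large. The Berry–Esseen theorem is too crude here, because only about $bp$ stacks are drawn. We instead bound the characteristic function up to frequency $M$. At the highest frequencies, the decay comes from shifting a stack by one position.

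By A.1, $1/K\le\sigma^2\le(2j-1)r(0)+K/j^2$ for every $j\ge1$, so $r(0)\ge c$. For the indices $i$ at which $\Delta_i$ does not wrap, which are at least three quarters of all indices,

$$\mathrm E\Delta_i^2\ge2h\{r(0)-K/w^2\}\ge ch.$$

By part (i), Lemma 3 and Chebyshev's inequality, the following bounds hold together on an event $\mathcal G$ of probability at least $1-CM^{-2}$:

$$\frac{\sigma^2}2\le\hat\sigma^2\le2\sigma^2,\qquad \operatorname{avg}W^4+\operatorname{avg}S^4\le C\|a\|^4,\qquad \operatorname{avg}\Delta^2\ge ch,\qquad \operatorname{avg}\Delta^4\le Ch^2.$$

For the bound on $\operatorname{avg}S^4$, the exceptional probability is at most $C/(bh^4)\le C\ell/n$.

Work on $\mathcal G$, and write $T^*=\sum_j\eta_j$, where the $\eta_j$ are the centered summands in (10). Then

$$\sum_j\mathrm E_*\eta_j^4\le Cn^{-2}bp\|a\|^4\le CMh/n\le L,\qquad L=C/(Mw).$$

Let $\varphi_j$ and $\varphi$ be the conditional characteristic functions of $\eta_j$ and $T^*$, and let $s_j^2=\mathrm E_*\eta_j^2$. We consider three ranges of frequencies.

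If $|u|\le L^{-1/4}$, then $|\varphi_j(u)-1|\le u^2s_j^2/2\le1/2$. Expanding each logarithm and summing gives

$$\log\varphi(u)=-\hat\sigma^2u^2/2-i\hat\kappa u^3/6+O(Lu^4).$$

Therefore $|\varphi(u)-e^{-\hat\sigma^2u^2/2}|\le Ce^{-\hat\sigma^2u^2/2}(|\hat\kappa||u|^3+Lu^4)$.

If $L^{-1/4}<|u|\le\hat\sigma L^{-1/2}$, symmetrization gives $|\varphi_j(u)|^2\le1-u^2s_j^2+u^4\mathrm E_*\eta_j^4/3$. Hence

$$|\varphi(u)|\le\exp(-\hat\sigma^2u^2/2+Lu^4/6)\le\exp(-\hat\sigma^2u^2/3).$$

If $\hat\sigma L^{-1/2}<|u|\le M$, put $v=u/\sqrt n$ and $\zeta=\operatorname{avg}e^{ivW}$. Pair neighboring stacks on the circle, and use $|\cos x|\le1-\frac12\sin^2x$ and $\sin^2x\ge x^2-x^4/3$. This gives

$$|\zeta|\le\operatorname{avg}|\cos(v\Delta/2)|\le1-\frac{v^2}8\operatorname{avg}\Delta^2+\frac{v^4}{96}\operatorname{avg}\Delta^4\le1-cv^2h,$$

since $v^2h\le C/w$ is small by (13). From (10),

$$|\varphi(u)|\le(1-p+p|\zeta|)^b\le\exp(-c\,bp\,v^2h)\le\exp(-cu^2/M)\le e^{-cw}.$$

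Now apply Esseen's smoothing inequality ([7], Section XVI.3) with cutoff $M$. Since $w\ge n^{1/8}$, the three estimates give, on $\mathcal G$,

$$\sup_x|F^*(x)-\Phi(x/\hat\sigma)|\le\frac1\pi\int_{-M}^M\frac{|\varphi(u)-e^{-\hat\sigma^2u^2/2}|}{|u|}\,du+\frac CM\le C\Big(|\hat\kappa|+\frac1M\Big).$$

By A.3 and $M\le Cn^{3/8}$, it follows that

$$\|F^*-F_n\|_\infty\le C\big(|\hat\kappa|+|\hat\sigma^2-\sigma^2|+M^{-1}\big)\quad\text{on }\mathcal G.$$

Off $\mathcal G$ the distance is at most one. Square and take expectations. Part (i), (12) and (13) then give $R_D\le CM^{-2}\le C(nh)^{-2/3}$. □
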